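# Bandwidth selection based on ASE in every dimension: the limit law of the Kullback-Leibler method and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (2000) showed that the univariate Kullback-Leibler bandwidth is asymptotically normal about the minimizer of the average square error (ASE), and left higher dimensions open. We find the limit law in every dimension $d$. The kernel is symmetric and compactly supported with a Hölder gradient. The density has bounded, uniformly continuous derivatives up to order two, is positive on the compact support of a known weight, and has nonzero weighted curvature. The limit is centred for $d\le3$. An explicit bias, generically nonzero, appears at $d=4$ and dominates for $d\ge5$. Over Hölder classes of order $s>2$ on which these conditions hold uniformly, the minimax relative error for the ASE-optimal bandwidth is of order $n^{2/(d+4)-\min\{1/2,\,4s/(4s+d)\}}$. The Kullback-Leibler method attains this rate if and only if $d\le4$. A new selector, which uses the parameters of the class, attains it for every $d$.

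Keywords: Average square error, Bandwidth selection, Kullback-Leibler method, Minimax rate.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. For a kernel $K$ and a bandwidth $h>0$, write $K_h(x)=h^{-d}K(x/h)$ and

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_{j,h}(x)=(n-1)^{-1}\sum_{i\ne j}K_h(x-X_i).$$

Fix a known weight $u\ge0$ and put $w=u/f$, with $w=0$ where $u=0$. The bandwidth one would like to use is $\hat h_0$, the minimizer of the ASE

$$d_A(h)=n^{-1}\sum_{j=1}^n[\hat f_h(X_j)-f(X_j)]^2f(X_j)^{-1}w(X_j).$$

The Kullback-Leibler method of Marron (1985, 1987) uses instead the minimizer $\hat h_K$ of

$$CV(h)=-2n^{-1}\sum_{j=1}^nu(X_j)\log\hat f_{j,h}(X_j)+2\int\hat f_hu .$$

Terms with $u(X_j)=0$ are omitted from all such sums, and $\log y=-\infty$ for $y\le0$.

For $d=1$, Kim (2000) showed that $n^{3/10}(\hat h_K-\hat h_0)$ has a centred normal limit. He noted that his argument does not readily extend to higher dimensions. This article gives the limit law for all $d$ and shows that its form changes at $d=4$. It then determines the best rate at which any selector can estimate $\hat h_0$ over a Hölder class. For $d\ge5$ that rate is faster than the Kullback-Leibler rate by a power of $n$.

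## 2. THEORETICAL RESULTS

The closest earlier results are univariate. Besides Kim (2000), they include the limit law of Hall and Marron (1987a) for least squares cross-validation and the study of likelihood cross-validation by van Es (1991). Hall and Marron (1987b, 1991) proved that the minimizer of integrated square error cannot be estimated with relative error below order $n^{-1/10}$; see also Hall and Johnstone (1992). In $d$ dimensions, Duong and Hazelton (2005) report the relative rate $n^{-\min(d,4)/(2d+8)}$ for unbiased and biased cross-validation. There the criterion is quadratic, and the target is nonrandom and does not involve the weight $1/f$. We know of no earlier multivariate limit law for $\hat h_K-\hat h_0$, and of no minimax result for $\hat h_0$.

Set

$$B(x)=\tfrac12\int z^\top\nabla^2f(x)z\,K(z)\,dz,\qquad \kappa=\int K^2,\qquad c_1=\kappa\int u,\qquad c_2=\int uB^2/f .$$

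We make the following assumptions.

(i) $K$ is compactly supported, $K(-z)=K(z)$, $\int K=1$, and $\nabla K$ is Hölder continuous with exponent $\alpha\in(0,1]$.

(ii) $u$ is bounded and measurable, and vanishes outside a compact set $S$.

(iii) $f$ and its derivatives up to order two are bounded and uniformly continuous, $f>0$ on $S$, and $c_2>0$.

The bandwidths $\hat h_0$ and $\hat h_K$ are any measurable minimizers over $H_n=[n^{-(1-\eta)/d},n^{-\eta}]$, where $0<\eta<1/(d+4)$ is fixed. The leading part of $d_M(h)=Ed_A(h)$ is

$$d_m(h)=c_1n^{-1}h^{-d}+c_2h^4 .$$

It is minimized at $h_m=c_0n^{-1/(d+4)}$, where $c_0=\{dc_1/(4c_2)\}^{1/(d+4)}$. Let

$$c_3=4(d+4)c_2c_0^4,\qquad L(z)=-dK(z)-z\cdot\nabla K(z),\qquad I_1=\int uB/f,\qquad I_3=\int uB^3/f^2,$$

and define

$$\sigma^2=c_3^{-2}\Big[8c_0^{-d}\int L^2\int u^2+16c_0^4\operatorname{Var}\{w(X_1)B(X_1)\}\Big],\tag{2.1}$$

$$\beta=\frac{c_0^2}{d+4}\Big[\frac{I_3}{c_2}-\frac{2(d-2)\{\kappa+K(0)\}}{dc_1}\,I_1\Big].\tag{2.2}$$

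**Theorem 1.** *Assume (i)–(iii). For every $d\ge1$ there are nonrandom numbers $\beta_n\to\beta$ such that*

$$n^{d/(2d+8)}\{\log(\hat h_K/\hat h_0)-\beta_nn^{-2/(d+4)}\}\to N(0,\sigma^2)\tag{2.3}$$

*in distribution. In particular:*

*(a) if $d\le3$, then $n^{d/(2d+8)}(\hat h_K/\hat h_0-1)\to N(0,\sigma^2)$ in distribution;*

*(b) if $d=4$, then $n^{1/4}(\hat h_K/\hat h_0-1)\to N(\beta,\sigma^2)$ in distribution;*

*(c) if $d\ge5$, then $n^{2/(d+4)}(\hat h_K/\hat h_0-1)\to\beta$ in probability.*

*For fixed $K$ and $u$, the densities with $\beta\ne0$ form an open dense subset, in the $C^2$ norm, of those satisfying (iii).*

For $d=1$, part (a) says that $n^{3/10}(\hat h_K-\hat h_0)\to N(0,c_0^2\sigma^2)$. The variance in Kim (2000) is obtained by formally putting $w\equiv1$. The bias $\beta$ comes from the cubic term of the logarithm and from the difference between $\hat f_h(X_j)$ and $\hat f_{j,h}(X_j)$. Both effects are negligible on the line.

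To compare $\hat h_K$ with other selectors, fix $s>2$ and $M>1$. Let $\mathcal F$ be the class of densities with

$$\|f\|_{C^s}\le M,\qquad \inf_Sf\ge1/M,\qquad c_2\ge1/M.\tag{2.4}$$

Here $\|f\|_{C^s}$ is the Hölder norm on $\mathbb R^d$, based on derivatives up to order $\lceil s\rceil-1$. Put

$$\rho_n=\begin{cases}n^{-d/(2d+8)},&d\le4s,\\ n^{2/(d+4)-4s/(4s+d)},&d>4s.\end{cases}$$

**Theorem 2.** *Assume (i) and (ii), and suppose that some density $f_0$ satisfies the three inequalities (2.4) strictly.*

*(a) There is a selector $\tilde h$, depending only on the sample and on $K,u,S,s,M$, such that*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F}P_f(|\tilde h/\hat h_0-1|>C\rho_n)=0.\tag{2.5}$$

*(b) For some $c>0$,*

$$\liminf_{n\to\infty}\inf_{\hat h}\sup_{f\in\mathcal F}P_f(|\hat h/\hat h_0-1|\ge c\rho_n)\ge1/4,$$

*where the infimum is over all positive measurable functions of the sample.*

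*(c) Relation (2.5) holds with $\tilde h=\hat h_K$ if and only if $d\le4$.*

If $\int u>0$ and $\int zz^\top K\ne0$, then for large $M$ one may take $f_0$ to be a normal density.

There are thus three regimes. For $d\le4$ the Kullback-Leibler method is rate optimal. For $4<d\le4s$ it misses the rate $n^{-d/(2d+8)}$, which another selector attains. For $d>4s$ no selector attains that rate. The selector in (a) uses sample splitting, and we make no claim about its asymptotic constant or about adaptation to $s$.

The proof of Theorem 1 starts from the linearization of Hall and Marron (1987a) and Kim (2000), and uses the martingale method of Hall (1984). The proof of Theorem 2 reduces the problem to estimating an integral $\int G/f$. For this we adapt the Taylor expansion method of Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Tchetgen et al. (2008), where the rate $n^{-4s/(4s+d)}$ for integral functionals is studied. The lower bounds use the two-point idea of Hall and Marron (1991) and the random perturbations of Bickel and Ritov (1988) and Birgé and Massart (1995).

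## 3. PROOFS

Put $a=n^{-1/(d+4)}$, so that $(na^d)^{-1}=a^4$ and $n^{-1/2}=a^{2+d/2}$. We write $h=ae^t$ and regard functions of $h$ also as functions of $t$. A dot denotes $\partial_t=h\,\partial_h$, so $\dot K_h=L_h$. Let $t_m=\log c_0$, $\hat t_0$ and $\hat t_K$ correspond to $h_m$, $\hat h_0$ and $\hat h_K$. Fix a compact interval $J\supset[t_m-1,t_m+1]$. For Theorem 2, choose one such $J$ for all $f\in\mathcal F$.

Throughout, $n$ is large, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and constants $C$ do not depend on $n$ or $h$. We use four standard results, with $p\ge2$. The first three are in Hall and Heyde (1980), and the last is Theorem I.2.1 of Revuz and Yor (1999).

- *Rosenthal's inequality.* For independent centred $\xi_i$, $E|\sum\xi_i|^p\le C\{(\sum E\xi_i^2)^{p/2}+\sum E|\xi_i|^p\}$.
- *Burkholder's inequality.* For martingale differences, $\|\sum\xi_i\|_p^2\le C\sum\|\xi_i\|_p^2$.
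- *The martingale central limit theorem.* The row sums of a martingale difference array tend to $N(0,\tau^2)$ if the sum of conditional variances tends to $\tau^2$ in probability and the sum of fourth moments tends to zero.
- *Kolmogorov's criterion.* Let $\|\cdot\|_*$ be the norm of $C^{\alpha/2}(J)$. If a continuous process satisfies $\|W(t)\|_p\le1$ and $\|W(t)-W(t')\|_p\le|t-t'|^\alpha$ for some $p>2/\alpha$, then $E\|W\|_*\le C$.

The lemmas follow the proofs of the theorems. The bounds in Lemmas 1–4 depend on $f$ only through its $C^2$ norm, the modulus of continuity of $\nabla^2f$, and lower bounds for $\inf_Sf$ and $c_2$. They are therefore uniform over $\mathcal F$.

**Proof of Theorem 1.** For $X_j\in S$ define

$$\Delta_j=\hat f_{j,h}(X_j)/f(X_j)-1,\qquad A_j=\hat f_h(X_j)/f(X_j)-1,$$

so that $d_A=n^{-1}\sum u(X_j)A_j^2$. Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi(y)=2y-2\log(1+y)-y^2$ for $|y|\le1/2$. Then $|\phi^{(i)}(y)|\le C|y|^{3-i}$ for $0\le i\le3$. Set

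$$\delta=2\int(\hat f_h-f)u-2n^{-1}\sum_ju(X_j)\Delta_j,\qquad Q=n^{-1}\sum_ju(X_j)\{\phi(\Delta_j)+\Delta_j^2-A_j^2\},$$

and let $D=d_A-d_M$ and $\Gamma=EQ$. Let $\Omega_n$ be the event that $|\Delta_j|\le1/2$ for all $h\in H_n$ and all $j$ with $X_j\in S$. On $\Omega_n$, up to a term free of $h$,

$$CV=d_A+\delta+Q=(d_M+\Gamma)+D+\delta+(Q-\Gamma).\tag{3.1}$$

By Lemma 2, both $a^{-4}\dot d_M$ and $a^{-4}(\dot d_M+\dot\Gamma)$ converge in $C^1(J)$ to $-dc_1e^{-dt}+4c_2e^{4t}$. This function vanishes at $t_m$. Its derivative is positive, and equals $c_3$ at $t_m$. Hence $\dot d_M$ and $\dot d_M+\dot\Gamma$ have unique zeros $t_0$ and $t_1$ in $J$, and both zeros tend to $t_m$. By the mean value theorem, (3.15) and $c_0^{-d-4}=4c_2/(dc_1)$,

$$t_1-t_0=-\frac{\dot\Gamma(t_1)}{\{c_3+o(1)\}a^4}=\{\beta+o(1)\}a^2.\tag{3.2}$$

Define $\beta_n=(t_1-t_0)/a^2$.

By Lemma 3, $P(\Omega_n)\to1$, and $\hat t_0$ and $\hat t_K$ tend to $t_m$ in probability. In particular they are stationary points with probability tending to one. Let $t_n$ be nonrandom with $t_n-t_m\to0$. In $\dot d_A(t_n)-\dot d_A(\hat t_0)$, apply the mean value theorem to $\dot d_M$ and Lemma 4 to $\dot D$. This gives

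$$\dot d_A(t_n)=\{c_3+o_p(1)\}a^4(t_n-\hat t_0)+o_p(a^{4+d/2}).\tag{3.3}$$

For $t_n=t_0$ the left side is $\dot D(t_0)$. Lemma 4 then yields $\hat t_0-t_0=O_p(a^{d/2})$ and

$$c_3a^4(\hat t_0-t_0)=-\dot D(t_m)+o_p(a^{4+d/2}).\tag{3.4}$$

The same argument, applied to (3.1) at $t_1$, yields $\hat t_K-t_1=O_p(a^{d/2})$ and

$$c_3a^4(\hat t_K-t_1)=-\dot D(t_m)-\dot\delta(t_m)+o_p(a^{4+d/2}).\tag{3.5}$$

Subtracting (3.4) from (3.5), we obtain

$$a^{-d/2}(\hat t_K-\hat t_0-\beta_na^2)=-c_3^{-1}a^{-4-d/2}\dot\delta(t_m)+o_p(1).$$

Lemma 5 now gives (2.3). Parts (a)–(c) follow by comparing $a^2$ with $a^{d/2}$. The last assertion follows from Lemma 6 and the continuity of $\beta$ in the $C^2$ norm. □

**Proof of Theorem 2.** Relations (3.2)–(3.5) hold uniformly over $\mathcal F$. Put $r_n=n^{-\min\{1/2,\,4s/(4s+d)\}}$, so that $\rho_n=r_n/a^2\to0$.

*A representation of $\dot d_M$.* For a finite signed measure $\mu$, let $m[\mu]=(1-n^{-1})K_h*\mu+n^{-1}K_h(0)$. We identify densities with measures and write $m=m[f]$. Conditioning on $X_j$ in the $j$th term of $d_A$ gives

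$$d_M=\int w\{(m-f)^2+v\},\qquad v=(n-1)n^{-2}\{K_h^2*f-(K_h*f)^2\}.\tag{3.6}$$

For $t\in J$, (3.16) below shows that $m-f$, $\dot m$ and $L_h*f$ are $O(a^2)$. Define

$$G[\mu,\nu]=2u\{\dot m[\mu]\,m[\nu]+n^{-1}(K_hL_h)*\mu\},\qquad \Phi_f(\mu,\nu)=\int_SG[\mu,\nu]/f-2\int u\,\dot m[\mu].$$

Differentiation of (3.6) gives

$$\dot d_M=\Phi_f(f,f)+O(a^2/n).\tag{3.7}$$

Since $K$ and $L$ are even,

$$\Phi_f(f+\mu,f+\nu)-\Phi_f(f,f)=\int g_1\,d\mu+\int g_2\,d\nu+2(1-n^{-1})^2\int w\,(L_h*\mu)(K_h*\nu),\tag{3.8}$$

where

$$g_1=2(1-n^{-1})L_h*\{w(m-f)\}+2n^{-1}(K_hL_h)*w,\qquad g_2=2(1-n^{-1})K_h*(w\dot m).$$

Both $|g_1|$ and $|g_2|$ are bounded by $Ca^2$.

*Part (a).* Let $\gamma=\min(s-2,1)$ and $k_0=\lceil d/(2\gamma)\rceil$. From the sample form $k_0$ groups of nine blocks, all blocks being disjoint and of size $\lfloor n/(9k_0)\rfloor$. In all formulas $n$ remains the full sample size.

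Within one group, let $\mathbb P$ and $\mathbb P'$ be the empirical measures of two blocks. Let $\hat T$ be the estimator of Lemma 7, computed from the other seven. Set

$$\hat\psi(t)=\hat T(G[\mathbb P,\mathbb P'])-2\int u\,\dot m[\mathbb P].$$

At each point, the second moments of $\dot m[\mathbb P]$, $m[\mathbb P']$ and $n^{-1}(K_hL_h)*\mathbb P$ are $O(a^4)$, $O(1)$ and $O(a^8)$. Hence $E\int G[\mathbb P,\mathbb P']^2\le Ca^4$. Lemma 7, applied conditionally on $\mathbb P$ and $\mathbb P'$, gives

$$\|\hat\psi(t)-\Phi_f(\mathbb P,\mathbb P')\|_2\le Ca^2r_n.$$

Now use (3.8) with $\mu=\mathbb P-f$ and $\nu=\mathbb P'-f$. The linear terms have second moments $O(a^4/n)$. By conditioning on $\mathbb P$ and using Young's inequality, the bilinear term has second moment at most $Cn^{-1}E\int_S(L_h*\mu)^2\le Ca^4/n$. Together with (3.7), this proves

$$\sup_{t\in J}\|\hat\psi(t)-\dot d_M(t)\|_2\le Ca^2r_n=Ca^4\rho_n.\tag{3.9}$$

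We locate the zero of $\dot d_M$ by iteration. Define

$$\Lambda(t)=1+\frac{nh^d\,\dot d_M(t)}{dc_1},\qquad F(t)=t-\frac{\log\Lambda(t)}{d+4}.$$

By (3.14), $\Lambda(t)-(e^t/c_0)^{d+4}$ is $O(a^\gamma)$ in $C^1(J)$. Thus $\Lambda$ is bounded away from zero and $|F'|\le Ca^\gamma$ on $J$. Also $F(t_0)=t_0$.

Let $\hat\Lambda_k$ be $\Lambda$ with $\dot d_M$ replaced by the $\hat\psi$ of group $k$. It can be computed because $c_1$ is known. Start from a fixed $\tau_0\in J$. For $k=1,\dots,k_0$, let $\tau_k$ be the point of $J$ nearest to

$$\tau_{k-1}-(d+4)^{-1}\log\hat\Lambda_k(\tau_{k-1}),$$

with $\tau_k=\tau_{k-1}$ if $\hat\Lambda_k(\tau_{k-1})\le0$. The selector is $\tilde h=a\exp(\tau_{k_0})$.

Group $k$ is independent of $\tau_{k-1}$, so (3.9) gives $\hat\Lambda_k(\tau_{k-1})-\Lambda(\tau_{k-1})=O_p(\rho_n)$. Therefore

$$|\tau_k-t_0|\le Ca^\gamma|\tau_{k-1}-t_0|+O_p(\rho_n).$$

Since $a^{k_0\gamma}\le a^{d/2}\le\rho_n$, we get $\tau_{k_0}-t_0=O_p(\rho_n)$. We also have $\hat t_0-t_0=O_p(a^{d/2})$. Both bounds are uniform over $\mathcal F$, which proves (2.5).

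*Part (b) for $d\le4s$.* In part (b), the quantities $B,w,c_0,c_3,t_0$ refer to $f_0$ unless another density is displayed, and $P_0$ is the law of the sample under $f_0$. Since $\rho_n\to0$, it suffices to prove the bound for $|\hat t-\hat t_0|$, where $\hat t=\log(\hat h/a)$.

The function $wB$ is not almost everywhere zero, and it vanishes on the nonempty open set $\{f_0>0\}\setminus S$. So it is not almost everywhere constant on $\{f_0>0\}$. Hence there is $\zeta\in C_c^\infty(\{f_0>0\})$ with

$$\int\zeta=0,\qquad \int wB\zeta\ne0,\qquad \int\zeta^2/f_0\le\log2 .$$

Then $f_1=f_0+n^{-1/2}\zeta$ belongs to $\mathcal F$. Let $P_1$ be the corresponding law of the sample. Its chi-square divergence from $P_0$ is at most 1, so the total variation distance is at most $1/2$. The reverse divergence is also bounded, so $P_0$ and $P_1$ are mutually contiguous.

Put $\vartheta_j=n^{-1/2}\zeta(X_j)/f_0(X_j)$. For the same data, replacing $f_0$ by $f_1$ changes $A_j\dot A_j$ into $(A_j-\vartheta_j)\dot A_j/(1+\vartheta_j)^2$. Under $P_0$, Lemma 1 with $q=1$ and (3.16) therefore give

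$$\begin{aligned}\dot d_A(t_0;f_1)-\dot d_A(t_0;f_0)&=-2n^{-1}\sum_ju(X_j)\vartheta_j\dot A_j+O_p(n^{-1/2}a^4)\\&=-\Big\{4c_0^2\int wB\zeta+o_p(1)\Big\}a^{4+d/2}.\end{aligned}$$

In particular, both derivatives on the left are $O_p(a^{4+d/2})$. Apply (3.3) at $t_n=t_0$ to each density, using contiguity to transfer the relation for $f_1$ to $P_0$. Subtraction gives

$$\hat t_0(f_1)-\hat t_0(f_0)=\{c_4+o_p(1)\}a^{d/2},\qquad c_4=4c_0^2c_3^{-1}\int wB\zeta\ne0 .$$

For any $\hat t$, let $E_i=\{|\hat t-\hat t_0(f_i)|\ge|c_4|a^{d/2}/3\}$. Then $P_0(E_0\cup E_1)\to1$, uniformly in the choice of $\hat t$. Hence $P_0(E_0)+P_1(E_1)\ge1/2-o(1)$, as required.

*Part (b) for $d>4s$.* By Lebesgue's differentiation theorem there is a closed cube $R\subset\{f_0>0\}$ with $\int_RuB/f_0^2\ne0$. Divide it into cubes $x_k+[0,b]^d$, where $b\sim n^{-2/(4s+d)}$. Then $nb^d\to0$ and $\rho_n\sim b^{2s}/a^2$. Take a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$, and independent uniform signs $\xi_k$. Set

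$$f_\xi=f_0+e,\qquad e(x)=b^s\sum_k\xi_k\varphi\{(x-x_k)/b\}.$$

Multiplying $\varphi$ by a small constant makes $\|e\|_{C^s}$ small, uniformly in $n$ and $\xi$. We may thus assume that every $f_\xi$ belongs to $\mathcal F$.

Let $\bar P$ be the mixture of the corresponding laws of the sample. Put $\lambda_k=b^{2s}\int\varphi^2\{(x-x_k)/b\}f_0(x)^{-1}dx$. With $\xi'$ an independent copy of $\xi$,

$$E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E\Big(1+\sum_k\xi_k\xi_k'\lambda_k\Big)^n\le\prod_k\cosh(n\lambda_k)\le\exp\Big\{Cn^2b^{4s+d}\Big(\int\varphi^2\Big)^2\Big\}.$$

For small $\varphi$ this is at most 2, and the total variation distance between $\bar P$ and $P_0$ is at most $1/2$.

We next evaluate $\dot d_M(t_0;f_\xi)$, with probabilities referring to $\xi$. For nonrandom $g$, the Cauchy-Schwarz inequality on each small cube gives

$$E\Big(\int ge\Big)^2\le Cb^{2s+d}\int_Rg^2.\tag{3.10}$$

Consequently $K_h*e$, $L_h*e$ and $n^{-1}(K_hL_h)*e$ have, uniformly at each point, root mean square

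$$O(b^{s+d/2}a^{-d/2})=O\{a^2b^s(nb^d)^{1/2}\}=o(a^2b^s).$$

The same bound then holds for $G[f_\xi,f_\xi]-G_0$, where $G_0=G[f_0,f_0]=4c_0^2a^2uBf_0+o(a^2)$. By (3.8), (3.10) and $b^{s+d/2}=o(b^{2s})$,

$$\Phi_{f_0}(f_\xi,f_\xi)-\Phi_{f_0}(f_0,f_0)=o_p(a^2b^{2s}).$$

Since $|e|\le Cb^s$, we also have

$$\begin{aligned}\Phi_{f_\xi}(f_\xi,f_\xi)-\Phi_{f_0}(f_\xi,f_\xi)&=\int_SG[f_\xi,f_\xi]\,(f_\xi^{-1}-f_0^{-1})\\&=-\int_SG_0e/f_0^2+\int_SG_0e^2/f_0^3+o_p(a^2b^{2s}).\end{aligned}$$

The first integral in the last line is $o_p(a^2b^{2s})$ by (3.10). The function $b^{-2s}e^2$ is nonrandom and converges weak-star in $L^\infty(R)$ to $\int\varphi^2$. Using (3.7) and $\dot d_M(t_0;f_0)=0$, we conclude that

$$\dot d_M(t_0;f_\xi)=\Big\{4c_0^2\int\varphi^2\int_RuB/f_0^2+o_p(1)\Big\}a^2b^{2s}.\tag{3.11}$$

Uniformly over $f\in\mathcal F$, we have $|\ddot d_M|\le Ca^4$ on $J$ and $\hat t_0(f)-t_0(f)=O_p(a^{d/2})=o_p(\rho_n)$. So (3.11) gives a constant $c>0$ such that $|\hat t_0(f_\xi)-t_0|\ge3c\rho_n$ with probability tending to one, under the joint law of $\xi$ and the sample. Under $P_0$, $|\hat t_0(f_0)-t_0|\le c\rho_n$ with probability tending to one. For any $\hat t$, the total variation bound gives

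$$P_0(|\hat t-t_0|>2c\rho_n)+\bar P(|\hat t-t_0|\le2c\rho_n)\ge1/2 .$$

Hence $P_f(|\hat t-\hat t_0(f)|\ge c\rho_n)\ge1/4-o(1)$ for $f=f_0$ or for some $f=f_\xi$.

*Part (c).* By (3.2), (3.4) and (3.5), $\hat t_K-\hat t_0=O_p(a^{d/2}+a^2)$ uniformly over $\mathcal F$. For $d\le4$ this is $O_p(\rho_n)$. For $d\ge5$, both $1/2$ and $4s/(4s+d)$ exceed $4/(d+4)$, so $\rho_n=o(a^2)$. Lemma 6, applied to $f_0$, gives a member of $\mathcal F$ with $\beta\ne0$. At that density (2.5) fails by Theorem 1(c). □

We turn to the lemmas. For $h\in H_n$ let $\epsilon=h^2+(nh^d)^{-1/2}$, and note that $\epsilon\le2n^{-\eta/2}$. Consider a vector-valued random field

$$Z(x)=z(x)+\sum_{i=2}^nk(x,X_i),\qquad x\in S,$$

with $z$ and $k$ nonrandom. Call it *regular at $h$* if

$$|k(x,y)|\le C(nh^d)^{-1}1\{|x-y|\le Ch\},\qquad |EZ(x)|\le C\epsilon .$$

Let $Z_{(j)}$ be the same field formed from $\{X_i:i\ne j\}$, and put $Z_j=Z_{(j)}(X_j)$. The variables $\Delta_j$ and $A_j$ arise in this way from

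$$\Delta=\hat f_{1,h}/f-1,\qquad A=\{(1-n^{-1})\hat f_{1,h}+n^{-1}K_h(0)\}/f-1 .$$

By Taylor's formula (3.16), these two fields and their $t$-derivatives are regular at $h$.

**Lemma 1.** *Let $Z$ be regular at $h\in H_n$, and let $g$ be bounded and vanish off $S$. Let $\Psi$ be a $C^1$ function with $\Psi(0)=0$ and $|\nabla\Psi(y)|\le C|y|^{q-1}$, where $q\in\{1,2,3\}$. Set*

$$T=n^{-1}\sum_jg(X_j)\Psi(Z_j),\qquad U=n^{-1}\sum_j\Big\{g(X_j)Z_j-\int gfZ_{(j)}\Big\}.$$

*Then for every $p\ge2$,*

$$\sup_{x\in S}\|Z(x)\|_p\le C\epsilon,\qquad \|T-ET\|_p\le Cn^{-1/2}\epsilon^{q-1},\qquad \|U\|_p\le Cn^{-1/2}\epsilon.\tag{3.12}$$

**Proof.** The first bound follows from Rosenthal's inequality and $nh^d\ge1$. It remains true if one summand of $Z$ is deleted.

Suppose that $W$ is a symmetric function of the sample and that $W^-$ does not depend on $X_1$. By symmetry, each difference of the Doob martingale of $W$ has norm at most $2\|W-W^-\|_p$. Burkholder's inequality gives

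$$\|W-EW\|_p\le Cn^{1/2}\|W-W^-\|_p.\tag{3.13}$$

For $j\ge2$, let $Z_j^-=Z_j-k(X_j,X_1)$. Form $T^-$ and $U^-$ by dropping the term $j=1$ and deleting the summand $k(\cdot,X_1)$ from every remaining field. Then

$$n|T-T^-|\le C|g(X_1)||Z_1|^q+C(nh^d)^{-1}\sum_{j\ge2}\iota_jW_j,$$

where $\iota_j=1\{X_j\in S,\ |X_j-X_1|\le Ch\}$ and $W_j=(|Z_j^-|+\epsilon)^{q-1}$.

Given $X_1$, the count $N=\sum\iota_j$ is binomial with mean at most $Cnh^d$. Thus $EN^{2p-1}\le C(nh^d)^{2p-1}$. Conditioning on $X_1$ and $X_j$ gives $E\iota_jW_j^{2p}\le Ch^d\epsilon^{2p(q-1)}$. By the Hölder and Cauchy-Schwarz inequalities,

$$E\Big(\sum\iota_jW_j\Big)^p\le(EN^{2p-1})^{1/2}\Big(\sum E\iota_jW_j^{2p}\Big)^{1/2}\le C(nh^d\epsilon^{q-1})^p .$$

Hence $\|T-T^-\|_p\le Cn^{-1}\epsilon^{q-1}$, and (3.13) gives the second bound.

Finally, $EU=0$. The variable $n(U-U^-)$ consists of the term $j=1$, which has norm $O(\epsilon)$, and of

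$$\sum_{j\ge2}\Big\{g(X_j)k(X_j,X_1)-\int gf\,k(\cdot,X_1)\Big\}.$$

Given $X_1$, this is a sum of independent centred variables. Its norm is $O(\epsilon)$ by Rosenthal's inequality. Apply (3.13) once more. □

**Lemma 2.** *Uniformly on $H_n$, $d_M/d_m\to1$. Uniformly on $J$,*

$$\partial_t^i(d_M-d_m)=o(a^4),\qquad i=1,2,\tag{3.14}$$

*and over $\mathcal F$ this remainder is $O(a^{4+\gamma})$, where $\gamma=\min(s-2,1)$. Moreover, uniformly on $J$,*

$$\dot\Gamma=-4h^6I_3+2(d-2)\{\kappa+K(0)\}n^{-1}h^{2-d}I_1+o(a^6),\qquad \ddot\Gamma=O(a^6).\tag{3.15}$$

**Proof.** Let $\omega(h)$ be $h$ plus the modulus of continuity of $\nabla^2f$ at distance $Ch$. Over $\mathcal F$, $\omega(h)\le Ch^\gamma$. The function $h\mapsto\int K(z)f(x-hz)\,dz$ has derivative zero at $h=0$ and second derivative $2B(x)+O(\omega(h))$. Thus, uniformly in $x$,

$$\partial_t^i(K_h*f-f)=2^ih^2B+O(h^2\omega(h)),\qquad i=0,1,2.\tag{3.16}$$

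Similarly, from $K_h^2*f=h^{-d}\int K^2(z)f(\cdot-hz)\,dz$ and the definition of $m$,

$$\partial_t^iv=\frac{(-d)^i\kappa f+O(h)}{nh^d},\qquad \partial_t^i(m-K_h*f)=\frac{(-d)^iK(0)}{nh^d}+O(n^{-1}).$$

Substitution in (3.6) proves the assertions about $d_M$.

Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1=\int uf\,E\phi(\Delta)$ and

$$\Gamma_2=\int w\Big[(K_h*f-f)^2-(m-f)^2+\Big\{\frac{n^2}{(n-1)^2}-1\Big\}v\Big].$$

The expansions above show that $\Gamma_2+2K(0)n^{-1}h^{2-d}I_1$ is $o(a^6)$ in $C^2(J)$.

By exchangeability, $\dot\Gamma_1=\int u(x)E\{\phi'(\Delta(x))L_h(x-X_2)\}\,dx$. Fix $x\in S$. Let $\Delta^-$ be $\Delta(x)$ with the summand of $X_2$ deleted, and put $\lambda=\{(n-1)h^df(x)\}^{-1}$. Integrating over $X_2=x-hz$, we find that the last expectation equals

$$(L_h*f)(x)\,E\phi'(\Delta^-)+\lambda\int_0^1\!\!\int L(z)K(z)f(x-hz)\,E\phi''\{\Delta^-+\theta\lambda K(z)\}\,dz\,d\theta.\tag{3.17}$$

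This expression is continuously differentiable in $t$. Here $\Delta^-$ and $\dot\Delta^-$ are $O(a^2)$ in every $L^p$, $L_h*f$ and its $t$-derivative are $O(a^2)$, and $\lambda$ and $\dot\lambda$ are $O(a^4)$. With $|\phi^{(i)}(y)|\le C|y|^{3-i}$, the derivative of (3.17) is $O(a^6)$. So $\ddot\Gamma_1=O(a^6)$.

For the leading term, use $\phi'(y)=-2y^2+O(|y|^3)$, $\phi''(y)=-4y+O(y^2)$ and $\int LK=-d\kappa/2$, together with

$$E\Delta^-=h^2B/f+o(a^2),\qquad E(\Delta^-)^2=h^4B^2/f^2+\kappa/(nh^df)+o(a^4).$$

Then (3.17) equals

$$-4h^6B^3/f^2+(2d-4)\kappa n^{-1}h^{2-d}B/f+o(a^6).$$

Integrating against $u$ and adding $\dot\Gamma_2$ gives (3.15). □

**Lemma 3.** *We have $P(\Omega_n)\to1$, and $\hat t_0-t_m$ and $\hat t_K-t_m$ tend to zero in probability.*

**Proof.** Since $n^{-1}\sum_j\hat f_{j,h}=\hat f_h$, the variable $-\delta/2$ is the $U$ of Lemma 1 with $g=u$ and $Z=\Delta$. Also $|A-\Delta|\le C\epsilon^2(1+|\Delta|)$ and $n^{-1/2}\le h^{d/2}\epsilon$. For every $p\ge2$ and $h\in H_n$, Lemma 1 therefore gives

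$$\|\Delta_j1_S(X_j)\|_p\le C\epsilon,\qquad \|D\|_p+\|\delta\|_p\le Ch^{d/2}\epsilon^2,\qquad \|Q\|_p\le C\epsilon^3 .$$

As $d_m\asymp\epsilon^2$, each of $\Delta_j1_S(X_j)$, $D/d_m$, $\delta/d_m$ and $Q/d_m$ has $L^p$ norm $O(n^{-\eta/2})$. Each is also Lipschitz in $h\in H_n$, with a nonrandom constant bounded by a fixed power of $n$. Apply Markov's inequality with large $p$, and a union bound over $j$ and over a grid of polynomial size. This shows that all four tend to zero in probability, uniformly in $h$ and $j$.

Hence $P(\Omega_n)\to1$, and both $d_A$ and $d_A+\delta+Q$ equal $d_m\{1+o_p(1)\}$ uniformly on $H_n$. The conclusion follows from (3.1), because $d_m(yh_m)/d_m(h_m)=(4y^{-d}+dy^4)/(d+4)$ has a unique, well separated minimum at $y=1$. □

**Lemma 4.** *We have $E\|\dot D\|_*+E\|\dot\delta\|_*\le Ca^{4+d/2}$ and $E\|\dot Q-\dot\Gamma\|_*\le Ca^{6+d/2}$.*

**Proof.** Put

$$\Theta=(A-\Delta)/a^2=\{K_h(0)-\hat f_{1,h}\}/(na^2f),\qquad Y_t=(\Delta,A,\Theta,\dot\Delta,\dot A,\dot\Theta).$$

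For distinct $t,t'\in J$ let $\tau=|t-t'|^\alpha$. The fields $Y_t$ and $(Y_{t'}-Y_t)/\tau$ are regular at $a$, with uniform constants. The bound on their summands holds because $K$ and $L$ are compactly supported and $\alpha$-Hölder. The bound on their means holds because $EY_t$ and $\partial_tEY_t$ are $O(a^2)$, by (3.16).

Now $\dot d_A=2n^{-1}\sum u(X_j)A_j\dot A_j$ and

$$\dot Q=n^{-1}\sum_ju(X_j)\phi'(\Delta_j)\dot\Delta_j-a^2n^{-1}\sum_ju(X_j)\{\dot\Theta_j(\Delta_j+A_j)+\Theta_j(\dot\Delta_j+\dot A_j)\}.$$

These three averages have the form $T$ of Lemma 1, with $q=2,3,2$ respectively. In each case we also have $|\nabla^2\Psi(y)|\le C|y|^{q-2}$. Consequently the function

$$(y,y')\mapsto\{\Psi(y+\tau y')-\Psi(y)\}/\tau$$

satisfies the hypothesis of Lemma 1 with the same $q$, uniformly in $\tau$. Apply that lemma to $Y_t$ and to $(Y_t,(Y_{t'}-Y_t)/\tau)$. Each centred average has $L^p$ norm $O(n^{-1/2}a^{2q-2})$, and its increment has norm $O(\tau n^{-1/2}a^{2q-2})$. The bound on $U$ gives the same estimates for $\dot\delta$, with $q=2$. Kolmogorov's criterion completes the proof. □

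**Lemma 5.** *We have $a^{-4-d/2}\dot\delta(t_m)\to N(0,c_3^2\sigma^2)$ in distribution.*

**Proof.** With $h=h_m$,

$$\dot\delta=-\frac2{n(n-1)}\sum_{i\ne j}\{w(X_j)L_h(X_j-X_i)-(L_h*u)(X_i)\}.$$

Let $\ell$ be the function $2a^{-2}w\,(L_h*f)$, centred under $f$. Let $\pi(x,y)$ be $2a^{d/2}\{w(x)+w(y)\}L_h(x-y)$, centred in each argument. Then

$$-a^{-4-d/2}\dot\delta=\sum_i\xi_i,\qquad \xi_i=n^{-1/2}\ell(X_i)+(n-1)^{-1}\sum_{j<i}\pi(X_i,X_j),$$

and the $\xi_i$ are martingale differences. By (3.16) and the continuity of translations in $L^1$,

$$E\ell(X_1)^2\to16c_0^4\operatorname{Var}\{w(X_1)B(X_1)\},\qquad E\pi(X_1,X_2)^2\to16c_0^{-d}\int L^2\int u^2 .$$

Moreover $|\ell|\le C$ and $|\pi(x,y)|\le Ca^{d/2}(1+a^{-d}1\{|x-y|\le Ca\})$. Define $\bar\ell(y)=E\ell(X_1)\pi(X_1,y)$ and $\bar\pi(x,y)=E\pi(X_1,x)\pi(X_1,y)$. They are centred in each argument, and

$$|\bar\ell|\le Ca^{d/2},\qquad |\bar\pi(x,y)|\le C(a^d+1\{|x-y|\le Ca\}).$$

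The conditional variances of the $\xi_i$ sum to

$$E\ell^2+\frac2{n^{1/2}(n-1)}\sum_j(n-j)\bar\ell(X_j)+\frac1{(n-1)^2}\sum_{j,k}\{n-\max(j,k)\}\bar\pi(X_j,X_k).$$

This has mean $E\ell^2+\tfrac12E\pi^2+o(1)\to c_3^2\sigma^2$ and variance $O(a^d+n^{-1})$. Rosenthal's inequality, applied given $X_i$, yields $\sum E\xi_i^4\le C(n^{-1}+n^{-2}a^{-d})\to0$. The martingale central limit theorem applies. □

**Lemma 6.** *If $f$ satisfies (iii), there is $g\in C_c^\infty(\mathbb R^d)$ such that, for all small $\lambda>0$, $f+\lambda g$ is a density satisfying (iii) with $\beta\ne0$.*

**Proof.** By (2.2), $\beta$ is a positive multiple of $\mathcal I(f)=I_3-c'c_2I_1$, where $c'$ does not depend on $f$. Since $c_2>0$, there is a unit vector $z_0$ with $\mu_0=\frac12\int(z\cdot z_0)^2K(z)\,dz\ne0$. Choose a trigonometric polynomial $\Xi$ with $\mu_0\Xi'''(y)=\cos y+\cos2y$. Choose $\chi\in C_c^\infty(\{f>0\})$ equal to one near $S$, and set

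$$g(x)=\theta b^3\,z_0\cdot\nabla\{\chi(x)\Xi(x\cdot z_0/b)\}.$$

Then $\int g=0$, and $g=O(b^2)$ as $b\to0$. Adding $g$ to $f$ adds $\theta(\cos y+\cos2y)$ to $B$ on $S$, where $y=x\cdot z_0/b$.

The first three powers of $\cos y+\cos2y$ have averages $0$, $1$ and $3/4$. By the Riemann-Lebesgue lemma, $\mathcal I(f+g)$ converges as $b\to0$ to a cubic polynomial in $\theta$ with leading coefficient $\frac34\int u/f^2>0$. We can therefore fix $\theta$ and $b$ so that $\mathcal I(f+g)\ne0$ and $|g|\le f/2$. The function $\lambda\mapsto\mathcal I(f+\lambda g)$ is real analytic on $(-2,2)$ and not identically zero. So it has no zero in some interval $(0,\lambda_0)$. □

The last lemma requires no smoothness of $G$. This is needed because $G[\mathbb P,\mathbb P']$ oscillates on the scale $h$.

**Lemma 7.** *From seven independent blocks of observations, each of size of order $n$, one can construct estimators $\hat T(G)$ such that*

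$$\sup_{f\in\mathcal F}E\Big\{\hat T(G)-\int_SG/f\Big\}^2\le Cr_n^2\int G^2$$

*for all bounded measurable $G$ vanishing off $S$. The constant does not depend on $G$.*

**Proof.** Let $K^*$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Then $|K^*_b*f-f|\le Cb^s$. Number the blocks $0,\dots,6$. Let $\mathbb P_i$ be the empirical measure of block $i$, and put

$$b_1=n^{-1/(2s+d)},\qquad b_2=n^{-2/(4s+d)},\qquad b_3=(b_2n^{-1/d})^{1/2}.$$

These bandwidths satisfy

$$b_3\le b_1,\qquad b_1^2\le b_2,\qquad b_3^2b_1\le b_2^2,\qquad n^{-2}b_2^{-d}=n^{-3}b_3^{-2d}=b_2^{4s}\le r_n^2.\tag{3.18}$$

Let $g$ be $K^*_{b_1}*\mathbb P_0$ truncated to $[1/M,M]$. Define $Y_i=(K^*_{b_2}*\mathbb P_i)/g-1$ for $i=1,2$, and $Y_i=(K^*_{b_3}*\mathbb P_i)/g-1$ for $i=3,4,5$. Set

$$V=1-Y_1Y_2+2Y_3Y_4Y_5,\qquad W=-1+2Y_1-3Y_3Y_4,$$

$$\hat T(G)=\int G(V-W)/g+\int GWg^{-2}\,d\mathbb P_6 .$$

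Write $y=f/g-1$, and $y_k=(K^*_{b_k}*f)/g-1$ for $k=2,3$. These functions are uniformly bounded.

Given blocks $0,\dots,5$, the mean of $\hat T(G)$ is $T_1=\int(G/g)(V+yW)$. By (3.18),

$$E\{\hat T(G)-T_1\}^2\le Cn^{-1}\{1+(nb_2^d)^{-1}+(nb_3^d)^{-2}\}\int G^2\le Cr_n^2\int G^2 .$$

Next condition on block 0 only. The fields $Y_i$ are then independent with bounded means. The covariance of a field with bandwidth $b$ at two points $x,x'$ is bounded in absolute value by $Cn^{-1}(1+b^{-d}1\{|x-x'|\le Cb\})$. Expand $T_1$ minus its conditional mean in the centred fields. Each term integrates a product of $k\ge1$ distinct centred fields of one bandwidth $b$ against a function bounded by $C|G|$. By Young's inequality and the boundedness of $S$, its second moment is at most

$$Cn^{-k}b^{-(k-1)d}\int G^2 .$$

Here $k\le2$ for $b=b_2$ and $k\le3$ for $b=b_3$. The bound is geometric in $k$, so (3.18) shows that it is always $O(r_n^2\int G^2)$.

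It remains to bound the conditional bias. We have

$$E(T_1\mid\mathbb P_0)=\int(G/g)\{1-y_2^2+2y_3^3+y(-1+2y_2-3y_3^2)\}.$$

On $S$, $g/f=1-y+y^2-y^3+y^4g/f$. Therefore

$$\int_SG/f-E(T_1\mid\mathbb P_0)=\int_S(G/g)\{(y-y_2)^2-(y-y_3)^2(y+2y_3)+y^4g/f\}.$$

We have $|y-y_k|\le Cb_k^s$. Truncation does not increase the error of $g$ on $S$, so Rosenthal's inequality gives $\sup_S\|y(x)\|_8\le Cb_1^s$. By Minkowski's inequality and (3.18), the last display has $L^2$ norm at most

$$C(b_2^{2s}+b_3^{2s}b_1^s+b_1^{4s})\int|G|\le Cb_2^{2s}\int|G|\le Cr_n\Big(\int G^2\Big)^{1/2}.\qquad\square$$
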